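# A Spectral Gap Governs the Singularities of SGD without Variance Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite sums of convex $L$-smooth functions, the known bounds for constant step-size SGD with optimal bias have variance terms that are singular at critical step-sizes and exponential in time for $\gamma L>1$. We determine when this is unavoidable. We allow any unbiased mini-batch sampling with convex weights, drawn i.i.d. across iterations. The answer depends on the second eigenvalue $\lambda$ of its co-occurrence matrix.

For the averaged iterate, the optimal bias is compatible with a bounded variance term if and only if $\gamma L\le2$ and $\gamma L\lambda<1$. The best time-independent coefficient is then $\gamma\lambda/(2-2\gamma L\lambda)$. For the average function gap with $1<\gamma L<2$, the best coefficient is bounded if $\lambda<1$ and exponential if $\lambda=1$, which answers a question of Cortild, Ketels, Peypouquet and Garrigos. We compute the best coefficient at every horizon for the average gap at $\gamma=1/L$, and for the mean-square distance at $\gamma=2/(L+\mu)$ with $\mu$-strongly convex functions. At the latter step-size, if $L\ge6\mu$, drawing two samples with replacement instead of one divides the worst-case noise floor by exactly $L/\mu$.

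**Keywords.** Stochastic Gradient Descent, Mini-Batching, Lower Bounds, Spectral Gap.

## 1 Introduction

Let $n\ge2$ and let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth. Suppose that the problem

$$\min_{x\in\mathbb R^d}f(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{Finite-Sum}$$

has a solution $x_*$. A *sampling* is a random vector $v\in\mathbb R^n$ with $v_i\ge0$, $\sum_iv_i=1$ and $\mathbb E[v_i]=1/n$. Given independent copies $v_0,v_1,\dots$ of this vector, a deterministic $x_0$ and a step-size $\gamma>0$, Stochastic Gradient Descent iterates

$$x_{t+1}=x_t-\gamma\sum_{i=1}^nv_{t,i}\nabla f_i(x_t).\tag{SGD}$$

We impose no bound on the gradient variance. The noise enters only through $\sigma_*^2=\frac1n\sum_i\|\nabla f_i(x_*)\|^2$, as in Bach and Moulines (2011) and Gower et al. (2019).

**Bias-optimal bounds.** Write $\bar x_T=\frac1T\sum_{t<T}x_t$. We consider the ergodic gap, the average gap and the mean-square distance:

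$$\Delta_{\rm erg}=\mathbb E[f(\bar x_T)-\min f],\qquad\Delta_{\rm avg}=\frac1T\sum_{t<T}\mathbb E[f(x_t)-\min f],\qquad\Delta_{\rm dist}=\mathbb E\|x_T-x_*\|^2.$$

The last one is used when each $f_i$ is $\mu$-strongly convex. With $\theta=(1-\gamma L)^2$ and $\phi=\max\{1-\gamma\mu,\gamma L-1\}$, set

$$\mathrm{Bias}_{\rm erg}=\frac{L}{2+2\gamma L(T-1)},\qquad
\mathrm{Bias}_{\rm avg}=\begin{cases}\mathrm{Bias}_{\rm erg}&\text{if }\gamma L\le1,\\[2pt]\frac{1-\theta^T}{2\gamma(2-\gamma L)T}&\text{if }1<\gamma L<2,\end{cases}\qquad
\mathrm{Bias}_{\rm dist}=\phi^{2T}.$$

Gradient descent attains each of these rates on a Huber or quadratic function, so none can be lowered. Fix the sampling and the constants $\gamma,L,\mu$. For each metric, let $C(T)\in[0,+\infty]$ be the infimum of the numbers $C\ge0$ such that

$$\Delta(T)\le\mathrm{Bias}(T)\,\|x_0-x_*\|^2+C\,\sigma_*^2$$

holds for all dimensions, problems and starting points. This quantity belongs to the algorithm and does not depend on a proof technique.

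**The singularities.** Cortild (2025) obtained such bounds by a Lyapunov analysis. His variance terms blow up as $\gamma\to1/L$ in the convex case and as $\gamma\to2/(L+\mu)$ in the strongly convex case. In the convex case they also grow exponentially in $T$ when $\gamma L>1$. Cortild et al. (2026) proved impossibility results at the two critical step-sizes, and asked whether a bounded variance term is possible for large step-sizes.

Both works treat a mini-batch as one sample from a new problem, following Gower et al. (2019). Their mini-batch bounds therefore inherit the singularities.

**Our contribution.** Define the *co-occurrence matrix* $P=n\,\mathbb E[vv^\top]$. It fixes the vector $\mathbf 1$, and we let $\lambda\in[0,1]$ be its largest eigenvalue on $\mathbf 1^\perp$. For equally weighted batches, one finds the following values.

| Batch | $\lambda$ |
|---|---|
| One index, or one block of a fixed partition into at least two equal blocks | $1$ |
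| $b$ draws with replacement | $1/b$ |
| A uniform subset of size $b$ | $\frac{n-b}{b(n-1)}$ |
| Two cyclically adjacent indices | $\cos^2(\pi/n)$ |

We prove the following for every sampling.

| Metric | Step-size | Best variance coefficient |
|---|---|---|
| Ergodic gap | $\gamma L\le2$ and $\gamma L\lambda<1$ | $\sup_TC=\lim_TC=\frac{\gamma\lambda}{2(1-\gamma L\lambda)}$ |
| Ergodic gap | all others | $\lim_TC=+\infty$ |
| Average gap | $\gamma L=1$ | $C=\frac{T-1}{2LT}\cdot\frac{\lambda}{1-\lambda}$ for $T\ge2$ |
| Average gap | $1<\gamma L<2$ | bounded if $\lambda<1$, exponential if $\lambda=1$ |
| Distance, $0<\mu<L$ | $\gamma=\frac2{L+\mu}$ | $C=\frac{1-\phi^{2T}}{\mu L}\cdot\frac{\lambda}{1-\lambda}$ |

For the average gap and the distance, the singularities thus occur exactly when the sampling has no spectral gap. Two independent samples per step remove them.

We also show that the detailed short step-size bound of Cortild (2025) on the average gap is optimal at every horizon. Finally, we compute the worst-case strongly convex noise floor for batches drawn with replacement.

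**The strategy.** Write $\nabla f_i(x)=\nabla f(x)+\nabla f_i(x_*)+w_i(x)$, and let $s$ be the root mean square of the $\|w_i(x)\|$. Cocoercivity supplies a term $-s^2$, while the sampling adds at most $\lambda(\sigma_*+s)^2$. At a critical step-size these terms have equal weight, so their sum is bounded in $s$ precisely when $\lambda<1$. To reach $\gamma L=2$ for the ergodic gap, we also keep the remainder in Jensen's inequality.

For the lower bounds we use functions whose gradients are built from projections onto convex sets. A distant starting point lets us prescribe $w_i$ along the trajectory and align it with an eigenvector of $P$.

Sections 2 and 3 state the results, Section 4 lists what remains open, and the appendices contain the proofs.

## 2 Convex Setting

**Assumption 2.1.** *Each $f_i$ is convex and $L$-smooth, with $L>0$.*

The *graph* of a sampling joins $i$ and $j$ when $v_iv_j>0$ with positive probability.

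**Lemma 2.2** (Role of the sampling). *If $a_1,\dots,a_n\in\mathbb R^d$ sum to zero, then*

$$\mathbb E\Big\|\sum_iv_ia_i\Big\|^2\le\frac\lambda n\sum_i\|a_i\|^2.$$

*Moreover $0\le\lambda\le1$, and $\lambda=1$ if and only if the graph is disconnected.*

*Proof.* The left-hand side equals $\frac1n\sum_{i,j}P_{ij}\langle a_i,a_j\rangle$, so the inequality follows coordinate by coordinate. The matrix $P$ is symmetric and positive semidefinite, with nonnegative entries and unit row sums. Hence $u^\top(I-P)u=\frac12\sum_{i,j}P_{ij}(u_i-u_j)^2\ge0$. This vanishes for a nonconstant $u$ exactly when the graph is disconnected. ∎

Assumption 2.1 is in force for the rest of the section. Proofs are in Appendix B.

**Theorem 2.3** (Ergodic gap, all step-sizes).

1. *Let $\gamma L\le2$ and suppose that $D_T:=2\gamma L(1-\gamma L\lambda)(T-1)+2-\gamma^2L^2\lambda$ is positive. Then*
$$\mathbb E[f(\bar x_T)-\min f]\le\frac{L\|x_0-x_*\|^2}{2+2\gamma L(T-1)}+\frac{\gamma^2L\lambda(T-1)}{D_T}\,\sigma_*^2.$$
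2. *If $\gamma L\le2$ and $\gamma L\lambda<1$, then*
$$\sup_TC_{\rm erg}(T)=\lim_{T\to\infty}C_{\rm erg}(T)=\frac{\gamma\lambda}{2(1-\gamma L\lambda)}.$$
*For every other step-size, $C_{\rm erg}(T)\to+\infty$. Dimension two suffices for the lower bounds.*

For $b$ draws with replacement, the sharp variance term is $\frac{\gamma\sigma_*^2}{2(b-\gamma L)}$. When $b\ge3$, the bound holds even at $\gamma L=2$, where the iterates of gradient descent need not converge.

We now turn to the average gap, which we treat in three regimes.

**Theorem 2.4** (Average gap, short step-sizes). *If $\gamma L<1$, then*

$$C_{\rm avg}(T)\le\frac{\gamma\lambda}{2T}\sum_{j=0}^{T-1}\frac{\gamma Lj}{1-\gamma L+\gamma L(1-\gamma L\lambda)j}\le\frac{\gamma\lambda}{2(1-\gamma L\lambda)}=\lim_{T\to\infty}C_{\rm avg}(T).$$

*If $\lambda=1$, the first inequality is an equality for every $T$.*

**Theorem 2.5** (Average gap, critical step-size). *If $\gamma L=1$ and $T\ge2$, then*

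$$C_{\rm avg}(T)=\frac{T-1}{2LT}\cdot\frac{\lambda}{1-\lambda},$$

*with value $+\infty$ for $\lambda=1$. For $\lambda<1$, a two-dimensional problem with $\sigma_*>0$ attains the bound.*

**Theorem 2.6** (Average gap, large step-sizes). *Let $1<\gamma L<2$.*

1. *If $\lambda<1$, then $C_{\rm avg}(T)\le\frac{\gamma\lambda}{2(2-\gamma L)(1-\lambda)}$ for every $T$.*
2. *For $b\ge2$ draws with replacement, $\lim_{T\to\infty}\sup_nC_{\rm avg}(T)=\frac{\gamma}{2(2-\gamma L)(b-1)}$, which matches part 1.*
3. *Let $\lambda=1$, and let some union of components of the graph contain a fraction $p\in(0,1)$ of the indices. With $r=1-p(1-\theta)\in(0,1)$,*
$$\liminf_{T\to\infty}\;T\,r^T\,C_{\rm avg}(T)>0.$$

**Comparison to Cortild (2025).** For single-sample SGD, the exact value in Theorem 2.4 is the coefficient of his Theorem B.2. Its optimality had been observed numerically within one family of Lyapunov energies. Theorem 2.4 shows that no argument can lower it while keeping the same bias.

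His large step-size coefficient has order $\theta^{-T}/T$. For single samples we may take $p=1-1/n$ in Theorem 2.6, which gives $r=\theta+(1-\theta)/n$. The base $1/\theta$ therefore cannot be improved uniformly in $n$.

For the averaged iterate with $1<\gamma L<2$ and $\gamma L\lambda<1$, Theorem 2.3 improves both of his terms. The factor $1/(2-\gamma L)$ disappears from the bias, and the variance term becomes bounded.

**Comparison to Cortild et al. (2026).** Theorem 2.6 answers their question on large step-sizes: no for single-sample SGD, and yes for every connected sampling. Theorem 2.5 with $\lambda=1$ recovers, for the average gap, their impossibility result at $\gamma L=1$. The metric matters here. For the ergodic gap, Theorem 2.3 gives the bias $L/(2T)$ with the finite coefficient $(T-1)/L$.

**Comparison to other works.** Sampling vectors come from Gower et al. (2019), and eigenvalues of co-occurrence matrices appear in the work of Qu and Richtárik (2016) on coordinate descent. Splitting a mini-batch gradient into mean and fluctuation is standard; see Ma et al. (2018) and Tyurin et al. (2022). These analyses can exploit a smoothness constant of $f$ smaller than $L$, whereas our problem class prescribes only $L$.

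Huber functions are classical worst cases for gradient descent (Drori and Teboulle, 2014) and give lower bounds for its averages (Luner and Grimmer, 2024). Grimmer and Shen (2026) and Condat and Richtárik (2026) give exact last-iterate bounds for SGD. They assume uniformly bounded variance, which excludes the amplification studied here.

## 3 Strongly Convex Setting

**Assumption 3.1.** *Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$, and $\gamma L\in(0,2)$.*

This assumption holds throughout the section. Set $\rho=\gamma(L-\mu)/2$. Then $\rho\le\phi<1$, and $\rho=\phi$ exactly when $\gamma=2/(L+\mu)$. Proofs are in Appendix C.

**Theorem 3.2** (Upper bound). *Unless both $\lambda=1$ and $\gamma=2/(L+\mu)$, we have*

$$\mathbb E\|x_T-x_*\|^2\le\phi^{2T}\|x_0-x_*\|^2+\frac{1-\phi^{2T}}{1-\phi^2}\cdot\frac{\gamma^2\lambda\phi}{\phi-\lambda\rho}\,\sigma_*^2.$$

**Theorem 3.3** (Critical step-size). *If $\gamma=2/(L+\mu)$, then for every sampling and every $T\ge1$,*

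$$C_{\rm dist}(T)=\frac{1-\phi^{2T}}{\mu L}\cdot\frac{\lambda}{1-\lambda},$$

*with value $+\infty$ for $\lambda=1$. Dimension $T+1$ suffices for the lower bound.*

The effect of mini-batching persists when the bias is ignored. Fix $R\ge0$ and $\sigma>0$, and use $b\ge1$ draws with replacement. Let $W_b(T)$ be the supremum of $\mathbb E\|x_T-x_*\|^2$ over all $n$, $d$ and problems with $\|x_0-x_*\|\le R$ and $\sigma_*\le\sigma$. Let $\mathcal S\subset\mathbb R^2$ be the closed upper half-circle with diameter $[1-\gamma L,1-\gamma\mu]\times\{0\}$.

**Theorem 3.4** (Exact noise floor). *We have*

$$\lim_{T\to\infty}W_b(T)=\frac{\gamma^2\sigma^2}{\tau_b^2},\qquad\text{where}\quad\tau_b=\min_{(X,Y)\in\mathcal S}\Big\{\sqrt{b(1-X^2)}-Y\Big\}>0.$$

**Corollary 3.5** (One sample against two). *If $\gamma=2/(L+\mu)$ and $L\ge6\mu$, then*

$$\lim_{T\to\infty}W_1(T)=\frac{\sigma^2}{\mu^2},\qquad\lim_{T\to\infty}W_b(T)=\frac{\sigma^2}{(b-1)\mu L}\quad\text{for }b\ge2.$$

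**Comparison to Cortild (2025) and Cortild et al. (2026).** For $\lambda=1$, Theorem 3.2 is the former's Theorem 3.3, and our Theorem 3.3 recovers the latter's impossibility result.

Consider an analysis that retains only the constants $(\mu,L,\sigma^2/b)$ of the batch losses. By the case $b=1$ of Corollary 3.5, it cannot give a floor below $\sigma^2/(b\mu^2)$ at the critical step-size. For $b\ge2$ and $L\ge6\mu$, it therefore loses a factor of at least $L/(2\mu)$.

The circle in Theorem 3.4 is the one that describes a gradient step in the geometric approach of Ryu et al. (2022).

## 4 Conclusion and Perspectives

The singular variance terms of Cortild (2025) are properties of SGD with a disconnected sampling. For a connected sampling they are finite, and at the two critical step-sizes they are exactly proportional to $\lambda/(1-\lambda)$.

Some constants remain undetermined. For a fixed connected sampling, we have not found the exact value of $C_{\rm avg}$ at large step-sizes, or of $C_{\rm dist}$ at non-critical step-sizes. We know the limit and supremum of $C_{\rm erg}$, but not its value at each horizon. It would also be useful to find the sharp constants when the smoothness of $f$ is prescribed separately.

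## A Reduction to a Scalar Inequality

### A.1 Decomposition of the noise

We translate so that $x_*=0$ and $\min f=0$. Write $\operatorname{avg}_i=\frac1n\sum_i$ and

$$\xi_i=\nabla f_i(0),\qquad G=\nabla f,\qquad w_i=\nabla f_i-\xi_i-G,\qquad s=\big(\operatorname{avg}_i\|w_i\|^2\big)^{1/2}.$$

The families $(\xi_i)$ and $(w_i(x))$ both sum to zero. Let $G_t=G(x_t)$ and $s_t=s(x_t)$, and let $\mathbb E_t$ denote expectation given $v_0,\dots,v_{t-1}$. Put $\zeta_t=\sum_iv_{t,i}(\xi_i+w_i(x_t))$. Lemma 2.2 and the triangle inequality give

$$x_{t+1}=x_t-\gamma G_t-\gamma\zeta_t,\qquad\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\|\zeta_t\|^2\le\lambda(\sigma_*+s_t)^2.\tag{1}$$

Each iterate is a bounded random variable, so all expectations exist. We repeatedly use

$$\max_{s\ge0}\big\{a(\sigma+s)^2-s^2\big\}=\frac{a\sigma^2}{1-a}\qquad(0\le a<1).\tag{2}$$

The maximum is attained at $s=a\sigma/(1-a)$. If $a\ge1$ and $\sigma>0$, the supremum is infinite.

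### A.2 Projection losses

For a closed convex set $K\ni0$, let

$$h_K(x)=\max_{g\in K}\Big\{\langle g,x\rangle-\tfrac12\|g\|^2\Big\}=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,K)^2.$$

This function is convex, satisfies $h_K\ge0=h_K(0)$, and has the 1-Lipschitz gradient $\operatorname{proj}_K$. Given such sets $K_i$ and vectors $\xi_i$ summing to zero, the functions

$$f_i(x)=\tfrac\mu2\|x\|^2+(L-\mu)h_{K_i}(x)+\langle\xi_i,x\rangle\tag{3}$$

are $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed. They satisfy $\min f=f(0)=0$ and $\nabla f_i(0)=\xi_i$.

Recall that $\pi\in K$ equals $\operatorname{proj}_Kx$ if and only if $\langle g-\pi,x-\pi\rangle\le0$ for all $g\in K$. For a convex hull, it suffices to test the generating points. For a cone, it suffices that $x-\pi$ be orthogonal to $\pi$ and have nonpositive inner product with the generators.

Fix $u\in\mathbb R^n$ with $Pu=\lambda u$, $\operatorname{avg}_iu_i=0$ and $\operatorname{avg}_iu_i^2=1$. Set $U_t=\sum_iv_{t,i}u_i$ and $M=\max_i|u_i|$. The $U_t$ are i.i.d., with

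$$\mathbb EU_t=0,\qquad\mathbb EU_t^2=\lambda,\qquad|U_t|\le M.$$

Whenever we write $x=(z,y)$ with $y\in\mathbb R$, we use (3) with $\xi_i=(0,u_i)$, so that $\sigma_*=1$. These constructions involve a scale $\eta\to\infty$. Their $O(\cdot)$ terms are uniform over realizations, with all other parameters fixed.

### A.3 An example for batches drawn with replacement

**Lemma A.1.** *Fix $b,T\ge1$, $\kappa\in[0,1]$, $\sigma>0$, $0\le\mu<L$ and a value of $\|x_0\|$. Put*

$$X=1-\gamma\mu-\gamma(L-\mu)\kappa,\qquad Y=\gamma(L-\mu)\sqrt{\kappa(1-\kappa)}.$$

*For each $m$ there is a problem (3) with $n=2m$ and $\sigma_*=\sigma$ such that, for $b$ draws with replacement, the following holds with probability at least $1-(bT)^2/m$. For all $t<T$,*

$$\|x_{t+1}\|^2=X^2\|x_t\|^2+\frac{(Y\|x_t\|+\gamma\sigma)^2}{b},\qquad f(x_t)\ge\Big(1-\frac{bT}m\Big)\frac{(L-\mu)\kappa}2\|x_t\|^2.$$

*Proof.* Take an orthonormal basis $e_0,\dots,e_m$ of $\mathbb R^{m+1}$ and start on the axis of $e_0$. Let $a_1,\dots,a_{2m}$ list the vectors $\pm e_1,\dots,\pm e_m$. Set

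$$\xi_i=\sigma a_i,\qquad K_i=\{g:\langle g,a_i\rangle\ge\sqrt{1-\kappa}\,\|g\|\}.$$

For $x\perp a_i$, consider $\pi=\kappa x+\sqrt{\kappa(1-\kappa)}\,\|x\|a_i$. It belongs to $K_i$, satisfies $\|\pi\|^2=\kappa\|x\|^2$, and is orthogonal to

$$x-\pi=\sqrt{1-\kappa}\,\big(\sqrt{1-\kappa}\,x-\sqrt\kappa\,\|x\|a_i\big).$$

Every $g\in K_i$ has $\langle g,x\rangle\le\sqrt\kappa\,\|g\|\|x\|$, so $\langle g,x-\pi\rangle\le0$. Thus $\pi=\operatorname{proj}_{K_i}x$ and $h_{K_i}(x)=\kappa\|x\|^2/2$.

By a union bound, the first $bT$ draws use distinct axes with the stated probability. On this event $x_t$ is orthogonal to every axis not drawn before time $t$. Since all $h_{K_i}\ge0$, the bound on $f(x_t)$ follows. Moreover, the mean $\bar a$ of the $a_i$ in the current batch satisfies $\bar a\perp x_t$ and $\|\bar a\|^2=1/b$. The update reads $x_{t+1}=Xx_t-(Y\|x_t\|+\gamma\sigma)\bar a$, which gives the recursion. ∎

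## B Proofs in the Smooth Convex Setting

Replacing $(f_i,\gamma)$ by $(f_i/L,\gamma L)$, we assume $L=1$. Undoing this normalization divides the variance coefficient by $L$.

A convex 1-smooth function satisfies (Nesterov, 2018, Theorem 2.1.5)

$$f_i(x)\ge f_i(x')+\langle\nabla f_i(x'),x-x'\rangle+\tfrac12\|\nabla f_i(x)-\nabla f_i(x')\|^2.$$

Average over $i$, separate the mean gradient, and apply the reverse triangle inequality to the $w_i$. This gives

$$2f(x)\ge2f(x')+2\langle G(x'),x-x'\rangle+\|G(x)-G(x')\|^2+(s(x)-s(x'))^2.\tag{4}$$

Since $G(0)=0$ and $s(0)=0$, taking either point equal to $0$ yields

$$\|G_t\|^2+s_t^2\;\le\;2f(x_t)\;\le\;2\langle G_t,x_t\rangle-\|G_t\|^2-s_t^2.\tag{5}$$

For the losses (3) with $\mu=0$, the second inequality is an equality, by the definition of $h_K$.

### B.1 The ergodic gap

*Proof of Theorem 2.3, part 1.* The case $T=1$ follows from smoothness. Let $T\ge2$ and define

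$$S=1+\gamma(T-1),\qquad\bar G=\frac1T\sum_{t<T}G_t,\qquad\Gamma=\sum_{t<T}\|G_t-\bar G\|^2,\qquad Z=\sum_{t<T-1}\zeta_t.$$

We have $x_t=x_0-\gamma\sum_{j<t}(G_j+\zeta_j)$, and $\mathbb E\langle G_t,\zeta_j\rangle=0$ for $j\ge t$. Therefore

$$2\sum_{t<T}\mathbb E\langle G_t,x_t\rangle=\mathbb E\Big[2T\langle\bar G,x_0-\gamma Z\rangle-\gamma T^2\|\bar G\|^2+\gamma\sum_{t<T}\|G_t\|^2\Big].$$

Insert this in (5). Use $\sum_t\|G_t\|^2=T\|\bar G\|^2+\Gamma$ and $2\langle\bar G,x_0-\gamma Z\rangle-S\|\bar G\|^2\le\|x_0-\gamma Z\|^2/S$. As $\mathbb EZ=0$, we obtain

$$2\sum_{t<T}\mathbb Ef(x_t)\le\frac TS\big(\|x_0\|^2+\gamma^2\mathbb E\|Z\|^2\big)+\mathbb E\Big[(\gamma-1)\Gamma-\sum_{t<T}s_t^2\Big].$$

Next, sum (4) over $x=x_t$ with $x'=\bar x_T$. The linear terms cancel. A sum of squared deviations is smallest about the mean, so with $\bar s=\frac1T\sum_ts_t$,

$$2\sum_{t<T}f(x_t)\ge2Tf(\bar x_T)+\Gamma+\sum_{t<T}(s_t-\bar s)^2.$$

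When the two estimates are combined, $\Gamma$ has coefficient $\gamma-2\le0$. The $\zeta_t$ are orthogonal in $L^2$, so (1) bounds $\mathbb E\|Z\|^2$. With $a=\gamma^2\lambda T/S$, this gives

$$2T\,\mathbb Ef(\bar x_T)\le\frac TS\|x_0\|^2+\mathbb E[F],\qquad F=a\sum_{t<T-1}(\sigma_*+s_t)^2-\sum_{t<T}s_t^2-\sum_{t<T}(s_t-\bar s)^2.$$

Let $m$ be the mean of $s_0,\dots,s_{T-2}$, and let $V=\sum_{t<T-1}(s_t-m)^2$. Then

$$F=(a-2)V+(T-1)\big[a(\sigma_*+m)^2-m^2\big]-\Big[s_{T-1}^2+\tfrac{T-1}T(m-s_{T-1})^2\Big].$$

Minimizing over $s_{T-1}$ shows that the last bracket is at least $\frac{T-1}{2T-1}m^2$. Put $c=\frac{2T}{2T-1}\le2$, and note that $c-a=\frac{TD_T}{(2T-1)S}>0$. Applying (2) with $a/c$ in place of $a$,

$$F\le(T-1)\big[a(\sigma_*+m)^2-cm^2\big]\le(T-1)\frac{ac}{c-a}\sigma_*^2=2T\,\frac{\gamma^2\lambda(T-1)}{D_T}\sigma_*^2.\qquad∎$$

*Proof of Theorem 2.3, part 2.* If $\gamma\le2$ and $\gamma\lambda<1$, then $2-\gamma^2\lambda>0$, and part 1 gives the upper bound for all $T$. If $\gamma>2$, take $f_i(x)=x^2/2$ for all $i$. Then $\sigma_*=0$ and $|\bar x_T|$ grows exponentially, so $C_{\rm erg}(T)=+\infty$ for large $T$.

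By (2), it remains to prove that for all $\gamma\le2$ and $k\ge0$,

$$\liminf_{T\to\infty}C_{\rm erg}(T)\ge\tfrac12\big(\gamma\lambda(1+k)^2-k^2\big).\tag{6}$$

**Step 1: embedding a scalar recursion.** Fix $\varepsilon\in(0,1]$, and define $y_0=0$ and

$$y_{t+1}=y_t-\gamma U_t-\gamma\sum_iv_{t,i}\min\{y_t,\,ku_i+\varepsilon\}.$$

Fix $T$ and $\delta>0$. Choose a deterministic $H\ge kM$ that bounds $|y_t|$ for $t<T$. In $\mathbb R^2$, take

$$K_i=\operatorname{conv}\Big(\{0\}\cup\big(\{\eta\}\times[-H,\,ku_i+\varepsilon]\big)\Big),\qquad x_0=(\eta S+\delta,\,0).$$

Let $x=(z,y)$ with $z\ge\eta+\delta$ and $|y|\le H$, and put $\pi=(\eta,\min\{y,ku_i+\varepsilon\})$. The projection inequality holds for every $g$ on the vertical segment. For $g=0$ it reads $\langle\pi,x-\pi\rangle\ge0$, which holds for large $\eta$ because $\langle\pi,x-\pi\rangle\ge\eta\delta-O(1)$. Hence $\pi=\operatorname{proj}_{K_i}x$.

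By induction, $x_t=(\eta S+\delta-\gamma\eta t,\;y_t)$ for all $t<T$. Testing the maximum that defines $h_{K_i}(\bar x_T)$ at $(\eta,ku_i+\varepsilon)$ gives

$$f(\bar x_T)\ge\eta\|x_0\|-\frac{\eta^2S}2+\varepsilon\bar y_T-\frac{k^2+\varepsilon^2}2=\frac{\|x_0\|^2-\delta^2}{2S}+\varepsilon\bar y_T-\frac{k^2+\varepsilon^2}2,$$

where $\bar y_T=\frac1T\sum_{t<T}y_t$. Letting $\delta\to0$, we conclude that

$$C_{\rm erg}(T)\ge\varepsilon\,\mathbb E\bar y_T-\tfrac12(k^2+\varepsilon^2).\tag{7}$$

**Step 2: comparison with a queue.** We use the second-moment argument of Kingman (1962). Set $N=(1+k)M+1$ and $J_t=-\gamma((1+k)U_t+\varepsilon)$, so that $|J_t|\le\gamma N$. The recursion gives

$$y_{t+1}\ge\max\{y_t+J_t,\;(1-\gamma)y_t-\gamma M\}.$$

It follows by induction that $y_t\ge-2N$: use the first entry when $y_t\ge0$ and the second when $-2N\le y_t<0$. Define $Q_0=0$ and $Q_{t+1}=(Q_t+J_t)_+$. A second induction gives $y_t\ge Q_t-2N$.

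The variable $Q_T$ is the maximum, over $0\le j\le T$, of the sum of the last $j$ increments. Hoeffding's inequality therefore yields

$$\sup_T\mathbb EQ_T^2\le\sum_{j\ge1}(\gamma Nj)^2e^{-j\varepsilon^2/(2N^2)}<\infty.$$

Let $I_t=Q_{t+1}-Q_t-J_t\in[0,\gamma N]$. Then $\sum_{t<T}\mathbb EI_t=\mathbb EQ_T+\gamma\varepsilon T$ and $Q_{t+1}^2=(Q_t+J_t)^2-I_t^2$. Sum the latter identity, using the independence of $J_t$ and $Q_t$:

$$2\gamma\varepsilon\sum_{t<T}\mathbb EQ_t\ge\gamma^2\lambda(1+k)^2T-\gamma N(\mathbb EQ_T+\gamma\varepsilon T)-\mathbb EQ_T^2.$$

Hence $\liminf_T\varepsilon\,\mathbb E\bar y_T\ge\frac12\gamma\lambda(1+k)^2-3N\varepsilon$. Inserting this in (7) and letting $\varepsilon\to0$ proves (6). ∎

### B.2 Short step-sizes

*Proof of Theorem 2.4.* Let $S_t=1+\gamma(T-1-t)$ and $A_t=(T-t)/S_t$ for $0\le t\le T$. Up to normalization, the $A_t$ are the Lyapunov weights of Cortild (2025). Comparing coefficients shows that, for all vectors $x$ and $g$,

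$$2\langle g,x\rangle-\|g\|^2+A_{t+1}\|x-\gamma g\|^2-A_t\|x\|^2=-\frac{1-\gamma}{S_tS_{t+1}}\|x-S_tg\|^2.$$

Together with (5), this gives

$$2f(x_t)+A_{t+1}\mathbb E_t\|x_{t+1}\|^2-A_t\|x_t\|^2\le\gamma^2A_{t+1}\mathbb E_t\|\zeta_t\|^2-s_t^2-\frac{(1-\gamma)\|x_t-S_tG_t\|^2}{S_tS_{t+1}},\tag{8}$$

with equality for the losses (3). Put $j=T-1-t$ and apply (1) and (2) with $a=\gamma^2\lambda A_{t+1}<1$. The right-hand side of (8) is at most

$$\frac{\gamma^2\lambda j}{1-\gamma+\gamma(1-\gamma\lambda)j}\,\sigma_*^2.\tag{9}$$

Since $A_0=T/S_0$ and $A_T=0$, summation proves the upper bounds. Jensen's inequality gives $C_{\rm avg}\ge C_{\rm erg}$, so the limit follows from Theorem 2.3.

Now let $\lambda=1$ and $k=\gamma/(1-\gamma)$. Let $K_i$ be the closed disc of radius $\eta\ge kM$ centered at $(0,ku_i)$, and start at $x_0=(\eta S_0,0)$. Suppose that $x_t=(\eta S_t+O(1/\eta),\,y_t)$ with $y_t=O(1)$. Since $S_t\ge1$ for $t<T$, the point $(\eta S_t,y_t)$ is not interior to $K_i$. Projecting it radially and using nonexpansiveness gives

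$$\operatorname{proj}_{K_i}x_t=\Big(\eta,\;\frac{y_t}{S_t}+k_tu_i\Big)+O(1/\eta),\qquad k_t=k\Big(1-\frac1{S_t}\Big).$$

This propagates the assumed form to $x_{t+1}$. It also shows that, up to errors $O(1/\eta)$,

$$x_t-S_tG_t=0,\qquad s_t^2=k_t^2,\qquad\mathbb E_t\|\zeta_t\|^2=(1+k_t)^2.$$

Finally, $k_t=\frac{\gamma^2j}{(1-\gamma)(1+\gamma j)}=\frac a{1-a}$ is the maximizer in (2). So (8) attains (9) up to $O(1/\eta)$ at every step. Sum over $t$ and let $\eta\to\infty$. ∎

### B.3 Critical and large step-sizes

*Upper bounds in Theorems 2.5 and 2.6.* Let $1\le\gamma<2$ and $\lambda<1$, and set $e=\gamma^2\lambda/(1-\lambda)$. By (1) and (2), $\gamma^2\mathbb E_t\|\zeta_t\|^2\le\gamma^2s_t^2+e\sigma_*^2$. Using the two sides of (5) in turn,

$$\begin{aligned}\mathbb E_t\|x_{t+1}\|^2&\le\|x_t\|^2-2\gamma f(x_t)+\gamma(\gamma-1)(\|G_t\|^2+s_t^2)+e\sigma_*^2\\&\le\|x_t\|^2-2(1-\theta)f(x_t)+e\sigma_*^2.\end{aligned}$$

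Consequently,

$$2f(x_t)+A\,\mathbb E_t\|x_{t+1}\|^2\le(1+\theta A)\|x_t\|^2+Ae\sigma_*^2$$

holds for $A=1/(1-\theta)$. It holds for $A=0$ by smoothness. Being affine in $A$, it holds for all values in between.

Apply it with $A=A_{t+1}$, where now $A_T=0$ and $A_t=1+\theta A_{t+1}$. Then $A_0=(1-\theta^T)/(1-\theta)$, which gives the required bias, and

$$C_{\rm avg}(T)\le\frac e{2T}\sum_{t=1}^TA_t\le\frac{T-1}T\cdot\frac{\gamma\lambda}{2(2-\gamma)(1-\lambda)}.\qquad∎$$

*Lower bound in Theorem 2.5.* Let $\gamma=1$, $k\ge0$ and $H>T(1+k)M$. Take

$$K_i=\operatorname{conv}\{(\eta,ku_i),(0,H),(0,-H)\},\qquad x_0=((T-1)\eta+1,\,0).$$

If $z\ge\eta+1$ and $|y|\le H$, then for large $\eta$,

$$\big\langle(0,\pm H)-(\eta,ku_i),\;(z,y)-(\eta,ku_i)\big\rangle\le-\eta+O(1)<0.$$

Such points project onto the vertex $(\eta,ku_i)$. For $t\le T-2$ it follows that

$$z_{t+1}=z_t-\eta,\qquad y_{t+1}=y_t-(1+k)U_t,\qquad2f(x_t)=z_t^2-z_{t+1}^2-k^2.$$

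For large $\eta$, the point $x_{T-1}=(1,y_{T-1})$ belongs to every $K_i$, so $2f(x_{T-1})=1+y_{T-1}^2$. Summing,

$$2\sum_{t<T}\mathbb Ef(x_t)=\|x_0\|^2+(T-1)\big(\lambda(1+k)^2-k^2\big).$$

Take $k=\lambda/(1-\lambda)$ if $\lambda<1$, and let $k\to\infty$ if $\lambda=1$. ∎

*Proof of Theorem 2.6, part 2.* Apply Lemma A.1 with $\mu=0$ and

$$\kappa=\frac{\gamma b-2}{\gamma(b-1)}\in(0,1),\qquad\sigma=b-1,\qquad\|x_0\|^2=\frac1{\kappa(1-\kappa)}.$$

Then $Y\|x_0\|+\gamma\sigma=\gamma b$ and $2-\gamma\kappa=\gamma b(1-\kappa)$. These identities show that the recursion in the lemma keeps $\|x_t\|$ constant. Also

$$\frac\kappa2\|x_0\|^2=\frac{\gamma\sigma^2}{2(2-\gamma)(b-1)}.$$

Since $f\ge0$, letting $m\to\infty$ gives

$$\sup_nC_{\rm avg}(T)\ge\frac{\gamma}{2(2-\gamma)(b-1)}-\mathrm{Bias}_{\rm avg}(T)\frac{\|x_0\|^2}{\sigma^2}.$$

The last term vanishes as $T\to\infty$, and part 1 gives the reverse inequality. ∎

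*Proof of Theorem 2.6, part 3.* Let $\chi_i\in\{0,1\}$ indicate the chosen union of components. Almost surely $v_t$ is supported either inside it or outside it. Hence $\beta_t=\sum_iv_{t,i}\chi_i$ is a Bernoulli variable with mean $p$. On $\mathbb R$, take

$$f_i(x)=\tfrac12\chi_ix^2+(\chi_i-p)x.$$

Then $f(x)=px^2/2$, $\sigma_*^2=p(1-p)$ and $x_{t+1}=(1-\gamma\beta_t)x_t-\gamma(\beta_t-p)$. Therefore

$$\mathbb Ex_t=(1-\gamma p)^tx_0,\qquad\mathbb Ex_{t+1}^2=r\,\mathbb Ex_t^2+2\gamma^2\sigma_*^2\,\mathbb Ex_t+\gamma^2\sigma_*^2.$$

Drop the last term, solve the recursion and sum:

$$2(1-\theta)\sum_{t<T}\mathbb Ef(x_t)=(1-r)\sum_{t<T}\mathbb Ex_t^2\ge(1-r^T)x_0^2+2\gamma^2\sigma_*^2\Lambda_Tx_0,$$

where $\Lambda_T=\sum_{j<T-1}(1-r^{T-1-j})(1-\gamma p)^j$. As $|1-\gamma p|<1$, dominated convergence gives $\Lambda_T\to1/(\gamma p)$.

A bias-optimal bound with coefficient $C$ makes the left-hand side at most $x_0^2+2(1-\theta)TC\sigma_*^2$. Choosing $x_0=\gamma^2\sigma_*^2\Lambda_Tr^{-T}$ yields

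$$C\ge\frac{\gamma^4p(1-p)\Lambda_T^2}{2(1-\theta)\,T\,r^T}.\qquad∎$$

## C Proofs in the Smooth Strongly Convex Setting

Here $L$ is arbitrary. Let $c=1-\gamma(L+\mu)/2$, so that $\phi=|c|+\rho$. Cocoercivity of the gradient of the convex $(L-\mu)$-smooth function $f_i-\frac\mu2\|\cdot\|^2$ gives

$$\Big\|\nabla f_i(x)-\xi_i-\tfrac{L+\mu}2x\Big\|\le\tfrac{L-\mu}2\|x\|.$$

Put $m_t=\gamma\|G_t-\frac{L+\mu}2x_t\|$. Squaring, averaging over $i$ and using (1), we get

$$m_t^2+\gamma^2s_t^2\le\rho^2\|x_t\|^2,\qquad\mathbb E_t\|x_{t+1}\|^2\le(|c|\,\|x_t\|+m_t)^2+\gamma^2\lambda(\sigma_*+s_t)^2.\tag{10}$$

### C.1 The upper bound

*Proof of Theorem 3.2.* By Cauchy–Schwarz and (10),

$$(|c|\,\|x_t\|+m_t)^2\le\phi\Big(|c|\,\|x_t\|^2+\frac{m_t^2}\rho\Big)\le\phi^2\|x_t\|^2-\frac\phi\rho\gamma^2s_t^2.$$

Now (2) with $a=\lambda\rho/\phi<1$ gives $\mathbb E_t\|x_{t+1}\|^2\le\phi^2\|x_t\|^2+\frac{\gamma^2\lambda\phi}{\phi-\lambda\rho}\sigma_*^2$. Iterating proves the claim. ∎

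### C.2 The critical step-size

We first build a worst-case trajectory of gradient descent whose defining inequalities are strict. This leaves room to insert the noise.

**Lemma C.1.** *For every $\phi>0$ there are $p_t,q_t\in\mathbb R^T$, $0\le t<T$, with $q_t\ne0$, such that*

$$\langle q_t,p_t\rangle=0,\qquad\langle q_j,p_t\rangle<0\quad(j\ne t),\qquad p_{t+1}+q_{t+1}=\phi(p_t-q_t)\quad(t<T-1).$$

*Proof.* It suffices to treat $\phi=1$ and then multiply $p_t$ and $q_t$ by $\phi^t$. Let $\delta=1/25$. Consider the symmetric tridiagonal matrix with entries $\delta^t$ at $(t,t)$ and $-2\delta^t$ at $(t-1,t)$. After rescaling to unit diagonal, its nonzero off-diagonal entries are $-2/5$, so it is positive definite. It is therefore the Gram matrix of a basis $(q_t)$ of $\mathbb R^T$.

Define $p_{t+1}=p_t-q_t-q_{t+1}$. The conditions $\langle q_t,p_t\rangle=0$ prescribe the inner products of $p_0$ with a basis, so they can all be met. Starting from $\langle q_j,p_j\rangle=0$, the recursion gives

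$$\delta^{-j}\langle q_j,p_t\rangle=\begin{cases}-3&t\le j-2,\\-1&t=j-1,\\-(1-2\delta)&t=j+1,\\-(1-4\delta)&t\ge j+2.\end{cases}\qquad∎$$

*Proof of Theorem 3.3.* At this step-size, $1-\gamma\mu=\rho=\phi$ and $1-\phi^2=\gamma^2\mu L$. The upper bound is Theorem 3.2.

For the lower bound, fix $k\ge0$. Let $K_i\subset\mathbb R^T\times\mathbb R$ be the convex cone generated by

$$g_{t,i}=\Big(\eta q_t,\;\frac{\gamma k}{2\phi}u_i\Big),\qquad0\le t<T.$$

Use (3) and start at $x_0=(\eta(p_0+q_0),0)$. With $\pi_i=\operatorname{proj}_{K_i}x_t$, the update is

$$x_{t+1}=\phi\Big(x_t-2\sum_iv_{t,i}\pi_i\Big)-\gamma(0,U_t).\tag{11}$$

We claim that for large $\eta$ and all $t<T$,

$$x_t=\big(\eta(p_t+q_t)+O(1/\eta),\;O(1)\big),\qquad\pi_i=g_{t,i}+O(1/\eta).$$

Assume the first relation at time $t$. Then $\alpha=\langle g_{t,i},x_t\rangle/\|g_{t,i}\|^2=1+O(\eta^{-2})$ is positive. The residual $x_t-\alpha g_{t,i}$ is orthogonal to $g_{t,i}$. For $j\ne t$, its inner product with $g_{j,i}$ is $\eta^2\langle q_j,p_t\rangle+O(1)<0$. Hence $\pi_i=\alpha g_{t,i}$, which gives the second relation. If $t<T-1$, then (11) and Lemma C.1 give the first relation at time $t+1$. This proves the claim.

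Let $\bar\pi=\operatorname{avg}_i\pi_i$. Since $\gamma w_i(x_t)=2\phi(\pi_i-\bar\pi)$, the claim implies $w_i(x_t)=(0,ku_i)+O(1/\eta)$. Thus

$$s_t^2=k^2+O(1/\eta),\qquad\mathbb E_t\|\zeta_t\|^2=\lambda(1+k)^2+O(1/\eta).$$

Because $K_i$ is a cone, $\|x_t-2\pi_i\|=\|x_t\|$ holds exactly. Averaging the squares over $i$ gives the exact identity

$$\|x_t-\gamma G_t\|^2=\phi^2\|x_t-2\bar\pi\|^2=\phi^2\|x_t\|^2-\gamma^2s_t^2.$$

Consequently,

$$\mathbb E_t\|x_{t+1}\|^2=\phi^2\|x_t\|^2+\gamma^2\big(\lambda(1+k)^2-k^2\big)+O(1/\eta).$$

Iterate, let $\eta\to\infty$, and take the supremum over $k$ using (2). ∎

### C.3 The noise floor

*Proof of Theorem 3.4.* The half-circle $\mathcal S$ has center $(c,0)$ and radius $\rho$. On it, $X^2+Y^2\le\phi^2<1$, so $\tau_b>0$. For $\ell\ge0$, define

$$\Psi_{X,Y}(\ell)=X^2\ell+\tfrac1b\big(Y\sqrt\ell+\gamma\sigma\big)^2,\qquad\Phi(\ell)=\max_{(X,Y)\in\mathcal S}\Psi_{X,Y}(\ell).$$

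Equivalently,

$$\Phi(\ell)=\max\Big\{\big(|c|\sqrt\ell+\sqrt\alpha\big)^2+\tfrac1b\big(\gamma\sigma+\sqrt\beta\big)^2:\;\alpha,\beta\ge0,\;\alpha+\beta=\rho^2\ell\Big\}.$$

The objective is jointly concave in $(\ell,\alpha,\beta)$ and the constraints are linear, so $\Phi$ is concave. By (10) with $\lambda=1/b$ and Jensen's inequality,

$$\mathbb E\|x_{t+1}\|^2\le\Phi\big(\mathbb E\|x_t\|^2\big).$$

The map $\Phi$ is continuous and nondecreasing, $\Phi(0)>0$, and $\Phi(\ell)/\ell$ is strictly decreasing. By the definition of $\tau_b$, this ratio equals $1$ at $\ell_*=\gamma^2\sigma^2/\tau_b^2$. All orbits of $\Phi$ therefore converge monotonically to $\ell_*$. Since $W_b(T)\le\Phi^{\circ T}(R^2)$, we get $\limsup_TW_b(T)\le\ell_*$.

Conversely, let $(X,Y)$ attain the minimum defining $\tau_b$. The map $\Psi_{X,Y}$ has the properties just listed and the same fixed point. As $\kappa$ ranges over $[0,1]$, the pair $(X,Y)$ in Lemma A.1 traces all of $\mathcal S$. Applying that lemma with $x_0=0$ and $m\to\infty$ gives $W_b(T)\ge\Psi_{X,Y}^{\circ T}(0)$, which tends to $\ell_*$. ∎

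*Proof of Corollary 3.5.* Here $c=0$, so

$$\tau_b=\min_{0\le Y\le\phi}\Big\{\sqrt{b(1-\phi^2+Y^2)}-Y\Big\}.$$

For $b=1$ the expression decreases in $Y$, and $\tau_1=1-\phi=\gamma\mu$. For $b\ge2$ its minimum over $Y\ge0$ is attained at $Y^2=(1-\phi^2)/(b-1)$. This point is feasible because $\phi\ge5/7$ implies $b\phi^2\ge1$. Hence $\tau_b^2=(b-1)(1-\phi^2)=(b-1)\gamma^2\mu L$. ∎

## References

Bach, F. and Moulines, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS 24*.

Condat, L. and Richtárik, P. (2026). Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428.

Cortild, D. (2025). *New Tight Bounds for SGD without Variance Assumption: A Computer-Aided Lyapunov Analysis*. Master's thesis, University of Groningen.

Cortild, D., Ketels, L., Peypouquet, J., and Garrigos, G. (2026). Bias-optimal bounds for stochastic gradient descent. arXiv:2505.17965, version of November 2026.

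Drori, Y. and Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Mathematical Programming*, 145:451–482.

Gower, R. M., Loizou, N., Qian, X., Sailanbayev, A., Shulgin, E., and Richtárik, P. (2019). SGD: General analysis and improved rates. *ICML 36*.

Grimmer, B. and Shen, Q. (2026). Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324.

Luner, A. and Grimmer, B. (2024). On averaging and extrapolation for gradient descent. arXiv:2402.12493.

Ma, S., Bassily, R., and Belkin, M. (2018). The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. *ICML 35*.

Nesterov, Y. (2018). *Lectures on Convex Optimization*. Springer, second edition.

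Qu, Z. and Richtárik, P. (2016). Coordinate descent with arbitrary sampling II: expected separable overapproximation. *Optimization Methods and Software*, 31:858–884.

Ryu, E. K., Hannah, R., and Yin, W. (2022). Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Mathematical Programming*, 194:569–619.

Tyurin, A., Sun, L., Burlachenko, K., and Richtárik, P. (2022). Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275.
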